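\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}

\theoremstyle{plain}
\newtheorem{theo}{Theorem}
\newtheorem{coro}[theo]{Corollary}
\newtheorem{lemm}[theo]{Lemma}
\theoremstyle{remark}
\newtheorem{rema}[theo]{Remark}

\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\nn}{\mathcal{N}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\MEB}{\mathfrak{M}_n^{\mathrm{EB}}}
\newcommand{\MReg}{\mathfrak{M}_n^{\mathrm{Reg}}}

\title{Minimax Empirical Bayes with Covariates by a Change of Measure}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider the price of learning a covariate-dependent prior mean from many noisy experiments.
Ignatiadis and Wager showed that, for standard function classes, the minimax empirical Bayes regret
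is of the order of the minimax regression risk times the squared shrinkage factor.
In this paper, we give a short and elementary proof of their result. Averaging a denoiser over an
artificial response turns it into a regression estimator, and one application of the
Cauchy--Schwarz inequality bounds the cost. The resulting comparison holds at every sample size for
every uniformly bounded class. We also recover the linear and Lipschitz rates, the former as an
exact formula, without Fisher information expansions, packing sets or Fano's inequality.
\end{abstract}

\section{Introduction}

A health agency that monitors hundreds of hospitals, or a school district that evaluates thousands
of classrooms, holds one noisy measurement for each unit along with a description of that unit.
Both say something about the unit's true performance. Empirical Bayes methods
\citep{robbins1964} use the remaining units to learn how the two should be combined.

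To fix ideas, let $Z_i$ be the average test score in classroom $i$, let $\mu_i$ be the score we
would see without sampling noise, and let $X_i$ record features such as grade and neighborhood.
Extending the linear specification of \citet{fay1979}, \citet{iw2019} work with the model
\begin{equation}
\label{eq:model}
X_i \sim \PP^X, \qquad \mu_i \mid X_i \sim \nn(m(X_i), A), \qquad
Z_i \mid \mu_i, X_i \sim \nn(\mu_i, \sigma^2),
\end{equation}
where $\sigma>0$ and $A \geq 0$. We abbreviate $\tau^2 = \sigma^2 + A$ and $B = \sigma^2/\tau^2$.
Then $Z_i \mid X_i \sim \nn(m(X_i), \tau^2)$, and given $(X_i,Z_i)=(x,z)$ the effect $\mu_i$ has
variance $AB$ and mean
\begin{equation}
\label{eq:bayes}
t_m^*(x,z) = (1-B)\,z + B\,m(x).
\end{equation}
The key result of \citet{iw2019} is that not knowing $m$ costs $B^2$ times the minimax risk of
estimating $m$ by regression, up to constants free of $A$ and $\sigma$. Formally, it consists of a
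general lower bound, a general upper bound, and matching rates for linear and Lipschitz $m$ (their
Lemma~1 and Theorems~2--4).

Most of the work in the original proof goes into the lower bounds. The Bayes risk under a
two-component normal mixture is written as a Fisher information through Brown's identity, and that
information is expanded to second order. The expansion feeds a reduction to testing, which is
completed in each example by a packing construction and Fano's inequality.

Our contribution is a proof of all four statements that avoids this machinery. After an affine
change of variables, a denoiser is a regression estimator with one privilege: it sees the response
at the test point. First, we remove the privilege by averaging over an artificial response. This
takes a few lines, and it transfers regression lower bounds however they were obtained. Second, we
treat the two examples directly. The linear rate is the mean of one leverage score, and the
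Lipschitz lower bound is the error in estimating one random sign.

The argument draws on several earlier ideas. That regret is a squared distance to the Bayes rule is
classical; see \citet[Section~2.1]{pw2021}. Closest to our approach is
\citet[Theorem~2]{chen2022}, who also obtains a regret lower bound by converting estimates of
posterior means into estimates of $m$, in a compound problem with a one-dimensional equispaced
design. That argument arrives at regression with loss on the design points, and takes a further
step to reach the known $L^2$ rate for H\"older classes. The averaging step used here needs neither
smoothness nor a special design. Our use of Cauchy--Schwarz is the one behind the inequalities of
\citet{chapman1951} and \citet{brownlow1996}. In the linear case we apply the Gaussian prior and
leverage calculations of \citet{mourtada2022} to all $n+1$ observations. In the Lipschitz case,
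randomly signed bumps \citep{assouad1983} and partitioning estimators are standard tools
\citep[Chapters~3--4]{gyorfi2002}. We prove everything that we need from these sources.

\section{Minimax regret and minimax regression}
\label{sec:minimax}

We observe i.i.d.\ pairs $(X_i,Z_i)_{1 \leq i \leq n}$ from \eqref{eq:model}, with $A,\sigma$ known
and $m$ in a class $\cC$. All functions are taken to be measurable. The regret of a denoiser
$t:\mathcal X \times \RR \to \RR$ on a new draw is
\[
\cL(t;m) = \EE_m\big[(t(X_{n+1},Z_{n+1})-\mu_{n+1})^2\big]
 - \EE_m\big[(t_m^*(X_{n+1},Z_{n+1})-\mu_{n+1})^2\big].
\]
With infima over estimators built from the $n$ training pairs, define
\[
\MEB(\cC) = \inf_{\hat t}\sup_{m \in \cC} \EE_m\big[\cL(\hat t;m)\big], \qquad
\MReg(\cC) = \inf_{\hat m}\sup_{m \in \cC} \EE_m\big[(\hat m(X_{n+1})-m(X_{n+1}))^2\big].
\]
The relation of interest is\footnote{As in \citet{iw2019}, $a_n \lesssim b_n$ means that
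$\limsup_n a_n/b_n$ is at most a constant free of $A$ and $\sigma$, and $\asymp$ means that this
holds in both directions. Their rate theorems are displayed as
$\lim_n |\log(a_n/b_n)| \leq C$. Following that convention and their proofs, we read this as a
$\limsup$. Convergence of the ratio in the Lipschitz case is not shown there or here.}
\begin{equation}
\label{eq:key}
\MEB(\cC) \asymp B^2\, \MReg(\cC).
\end{equation}
Every denoiser can be written uniquely as $t(x,z) = (1-B)z + Bg(x,z)$. Since $t_m^*$ is the
posterior mean, $\cL(t;m)$ is the mean square of $t - t_m^* = B(g-m)$, that is,
\begin{equation}
\label{eq:regret}
\cL(t;m) = B^2\, \EE_m\big[(g(X_{n+1},Z_{n+1})-m(X_{n+1}))^2\big].
\end{equation}
Consequently,
\begin{equation}
\label{eq:identity}
\MEB(\cC) = B^2 \inf_{\hat g}\sup_{m \in \cC}
\EE_m\big[(\hat g(X_{n+1},Z_{n+1})-m(X_{n+1}))^2\big].
\end{equation}
Apart from the factor $B^2$, the two problems thus differ only in whether $Z_{n+1}$ may be used.

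\paragraph{Lower bound}
If $m$ is known to be close to some $m_0$, a draw from $\nn(m_0(X_{n+1}),\tau^2)$ can stand in for
$Z_{n+1}$. The next theorem bounds what is lost by the substitution.

\begin{theo}
\label{theo:lower}
Let $\cC_0 \subset \cC$, and suppose that there is a function $m_0$ with $|m(x)-m_0(x)| \leq r$ for
all $x$ and all $m \in \cC_0$. Then, for every $n$ and every $\PP^X$,
\[
\MEB(\cC) \geq e^{-r^2/\tau^2}\, B^2\, \MReg(\cC_0).
\]
\end{theo}

Taking $\cC_0$ finite gives Lemma~1 of \citet{iw2019}, with an explicit constant.

\begin{coro}
\label{coro:testing}
Let $\{m_v : v \in \cV_n\} \subset \cC$ be a finite family such that, for all $v \neq v'$,
\[
\int (m_v - m_{v'})^2\, d\PP^X \geq \delta_n^2, \qquad \sup_x |m_v(x)-m_{v'}(x)| \leq r_n .
\]
Draw $V$ uniformly from $\cV_n$, generate the training pairs with $m = m_V$, and let
$p_n = \inf_{\hat V} \PP[\hat V \neq V]$ be the least error probability of a test based on them. Then
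\[
\MEB(\cC) \geq \tfrac14\, e^{-r_n^2/\tau^2}\, B^2\, \delta_n^2\, p_n .
\]
In particular, $\MEB(\cC) \gtrsim B^2 \delta_n^2 p_n$ whenever $r_n \to 0$.
\end{coro}

Their appendix also has a version with truncated separation, which we cover in
Remark~\ref{rema:truncated}.

\paragraph{Upper bound}
Restricting \eqref{eq:identity} to rules $\hat g(x,z) = \hat m(x)$, which correspond to the plug-in
denoisers $t^*_{\hat m}$, proves their Theorem~2.

\begin{theo}
\label{theo:upper}
For every $\cC$, $n$ and $\PP^X$, we have $\MEB(\cC) \leq B^2\, \MReg(\cC)$.
\end{theo}

For any class bounded by $r$ in absolute value, the two sides of \eqref{eq:key} therefore agree up
to a factor $e^{r^2/\tau^2}$ at every sample size. We now turn to the two unbounded classes in their
Theorems~3 and~4, where the constants must be free of $\tau$.

\paragraph{The linear class}
Let $\mathrm{Lin}(\RR^d) = \{x \mapsto x^\top\beta : \beta \in \RR^d\}$. Here
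\eqref{eq:identity} can be evaluated exactly.

\begin{theo}
\label{theo:linear}
Let $\PP^X = \nn(0,\Sigma)$ with $\Sigma \succ 0$, known or unknown. For $n+1 \geq d$,
\[
\MEB\big(\mathrm{Lin}(\RR^d)\big) = B^2\, \frac{\tau^2 d}{n+1}.
\]
\end{theo}

The ratio to $B^2\tau^2 d/n$ tends to one, so Theorem~3 of \citet{iw2019} holds with
$C_{\mathrm{Lin}}=0$. For comparison, the minimax regression risk is $\tau^2 d/(n-d-1)$ when
$n \geq d+2$ \citep{mourtada2022}, so that \eqref{eq:key} is an asymptotic equality.

\paragraph{The Lipschitz class}
For $L>0$, let $\mathrm{Lip}([0,1]^d,L)$ consist of the functions on $[0,1]^d$ that are
$L$-Lipschitz for the Euclidean norm, and put $\rho_n = (L^d\tau^2/n)^{2/(2+d)}$.

\begin{theo}
\label{theo:lipschitz}
Let $\cC = \mathrm{Lip}([0,1]^d,L)$, and let $\PP^X$ have a density on $[0,1]^d$ with values in
$[\eta,1/\eta]$ for some $\eta>0$. Then
\[
\frac{\eta\, e^{-1/(4\eta)}}{2^{d+4}}
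\leq \liminf_{n \to \infty} \frac{\MEB(\cC)}{B^2\rho_n}
\leq \limsup_{n \to \infty} \frac{\MEB(\cC)}{B^2\rho_n}
\leq \limsup_{n \to \infty} \frac{\MReg(\cC)}{\rho_n} \leq d+2 .
\]
\end{theo}

The outer constants depend only on $d$ and $\eta$. This gives Theorem~4 of \citet{iw2019}, as well
as \eqref{eq:key}.

\section{Discussion}

Relation \eqref{eq:key} says that the response at the test point is of little help in estimating
the regression function there. Theorem~\ref{theo:lower} confirms this whenever the hard instances
differ by no more than a constant multiple of the noise level.

Some such condition is needed. Let $\PP^X$ be uniform on $[0,1]$, and let $\cC$ consist of all
functions with values in $\{-r,r\}$. Placing independent signs on $k$ equal intervals gives
$\MReg(\cC) \geq r^2(1-1/k)^n$ for every $k$, and hence $\MReg(\cC) \geq r^2$. On the other hand,
$g(x,z) = r\operatorname{sign}(z)$ in \eqref{eq:identity} gives
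$\MEB(\cC) \leq 2B^2r^2e^{-r^2/(2\tau^2)}$. The factor in Theorem~\ref{theo:lower} must therefore
decay exponentially in $r^2/\tau^2$.

\citet{iw2019} go on to study a cross-fitted estimator with unknown $A$, and its behavior under
misspecification. Those guarantees are separate from the minimax characterization, and we have not
revisited them.

\begin{thebibliography}{10}

\bibitem[Assouad(1983)]{assouad1983}
P.~Assouad. Deux remarques sur l'estimation.
\emph{C. R. Acad. Sci. Paris S\'er. I Math.}, 296:1021--1024, 1983.

\bibitem[Brown and Low(1996)]{brownlow1996}
L.~D. Brown and M.~G. Low. A constrained risk inequality with applications to nonparametric
functional estimation. \emph{Annals of Statistics}, 24:2524--2535, 1996.

\bibitem[Chapman and Robbins(1951)]{chapman1951}
D.~G. Chapman and H.~Robbins. Minimum variance estimation without regularity assumptions.
\emph{Annals of Mathematical Statistics}, 22:581--586, 1951.

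\bibitem[Chen(2022)]{chen2022}
J.~Chen. Empirical Bayes when estimation precision predicts parameters.
arXiv:2212.14444, 2022. Version of April 2024.

\bibitem[Fay and Herriot(1979)]{fay1979}
R.~E. Fay and R.~A. Herriot. Estimates of income for small places: an application of James--Stein
procedures to census data. \emph{Journal of the American Statistical Association}, 74:269--277, 1979.

\bibitem[Gy\"orfi et~al.(2002)]{gyorfi2002}
L.~Gy\"orfi, M.~Kohler, A.~Krzy\.zak and H.~Walk.
\emph{A Distribution-Free Theory of Nonparametric Regression}. Springer, 2002.

\bibitem[Ignatiadis and Wager(2019)]{iw2019}
N.~Ignatiadis and S.~Wager. Covariate-powered empirical Bayes estimation.
\emph{Advances in Neural Information Processing Systems}, 32, 2019. arXiv:1906.01611.

\bibitem[Mourtada(2022)]{mourtada2022}
J.~Mourtada. Exact minimax risk for linear least squares, and the lower tail of sample covariance
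matrices. \emph{Annals of Statistics}, 50, 2022. arXiv:1912.10754.

\bibitem[Polyanskiy and Wu(2021)]{pw2021}
Y.~Polyanskiy and Y.~Wu. Sharp regret bounds for empirical Bayes and compound decision problems.
arXiv:2109.03943, 2021.

\bibitem[Robbins(1964)]{robbins1964}
H.~Robbins. The empirical Bayes approach to statistical decision problems.
\emph{Annals of Mathematical Statistics}, 35:1--20, 1964.

\end{thebibliography}

\appendix
\section{Proofs for Section~\ref{sec:minimax}}

\subsection{A Gaussian change of measure}

\begin{lemm}
\label{lemm:cs}
Let $\EE_\theta$ denote expectation over $Y \sim \nn(\theta,\tau^2 I_N)$. For any
$h:\RR^N \to \RR$ and $\theta,\theta_0 \in \RR^N$,
\begin{equation}
\label{eq:cs}
\big(\EE_{\theta_0}|h(Y)|\big)^2 \leq e^{\|\theta-\theta_0\|^2/\tau^2}\, \EE_\theta\big[h(Y)^2\big].
\end{equation}
Consequently, for any $\theta_1,\theta_2 \in \RR^N$ and $a_1,a_2 \in \RR$,
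\begin{equation}
\label{eq:twopoint}
\frac12 \sum_{j=1}^2 \EE_{\theta_j}\big[(h(Y)-a_j)^2\big]
\geq \frac{(a_1-a_2)^2}{4}\, e^{-\|\theta_1-\theta_2\|^2/(4\tau^2)} .
\end{equation}
\end{lemm}

\begin{proof}
With $u = \theta_0-\theta$, the likelihood ratio of $\theta_0$ to $\theta$ is
$W = \exp\{u^\top(Y-\theta)/\tau^2 - \|u\|^2/(2\tau^2)\}$, and
$\EE_\theta[W^2] = e^{\|u\|^2/\tau^2}$. So \eqref{eq:cs} is the Cauchy--Schwarz inequality for
$\EE_\theta[W|h(Y)|]$.

Now let $\theta_0 = (\theta_1+\theta_2)/2$. The two numbers $\EE_{\theta_0}|h(Y)-a_j|$ sum to at
least $|a_1-a_2|$, so their squares average at least $(a_1-a_2)^2/4$. Bounding each square by
\eqref{eq:cs} with $\theta=\theta_j$ gives \eqref{eq:twopoint}.
\end{proof}

\subsection{Proof of Theorem~\ref{theo:lower}}

\begin{proof}
Let $\varphi$ be the $\nn(0,\tau^2)$ density. Given any $\hat g$, define the regression estimator
\[
\hat m(x) = \int \hat g(x,z)\, \varphi(z-m_0(x))\, dz,
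\]
with $\hat m(x)=0$ if the integral does not converge absolutely. Fix $m \in \cC_0$, the point $x$
and the training data. By \eqref{eq:cs} with $h = \hat g(x,\cdot)-m(x)$, $\theta = m(x)$ and
$\theta_0 = m_0(x)$,
\[
(\hat m(x)-m(x))^2 \leq e^{r^2/\tau^2} \int (\hat g(x,z)-m(x))^2\, \varphi(z-m(x))\, dz .
\]
(In the nonconvergent case, \eqref{eq:cs} shows that the right side is infinite.) Average over
$x \sim \PP^X$ and the training data, and take the supremum over $\cC_0 \subset \cC$, to get
\[
\MReg(\cC_0) \leq e^{r^2/\tau^2} \sup_{m \in \cC}
\EE_m\big[(\hat g(X_{n+1},Z_{n+1})-m(X_{n+1}))^2\big].
\]
Since $\hat g$ was arbitrary, \eqref{eq:identity} completes the proof.
\end{proof}

\subsection{Proof of Corollary~\ref{coro:testing}}

\begin{proof}
Let $\cC_0 = \{m_v : v \in \cV_n\}$. Given $\hat m$, let $\hat V$ index a member of $\cC_0$ nearest
to $\hat m$ in $L^2(\PP^X)$. If $\hat V \neq V$, the triangle inequality puts $\hat m$ at distance
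at least $\delta_n/2$ from $m_V$. Hence $\MReg(\cC_0) \geq \delta_n^2p_n/4$. Apply
Theorem~\ref{theo:lower} with $r = r_n$ and any $m_0 \in \cC_0$.
\end{proof}

\begin{rema}[Truncated separation]
\label{rema:truncated}
Assume instead only that, for some $\Delta>0$ and all $v \neq v'$,
\[
\int (m_v-m_{v'})^2\, \mathbf 1\{|m_v-m_{v'}| \leq \Delta\tau\}\, d\PP^X \geq \delta_n^2 .
\]
Then $\MEB(\cC) \geq \gamma p_n$, where $\gamma = \frac14 e^{-\Delta^2/4}B^2\delta_n^2$. To see this,
apply \eqref{eq:twopoint} to $h = g(x,\cdot)$ with $\theta_1=a_1=m_v(x)$ and
$\theta_2=a_2=m_{v'}(x)$, and integrate over $x$. By \eqref{eq:regret}, every $t$ satisfies
$\cL(t;m_v)+\cL(t;m_{v'}) \geq 2\gamma$. Thus a test that minimizes $v \mapsto \cL(\hat t;m_v)$ can
err only when $\cL(\hat t;m_V) \geq \gamma$, and so $\EE[\cL(\hat t;m_V)] \geq \gamma p_n$.
\end{rema}

\subsection{Proof of Theorem~\ref{theo:linear} (linear class)}

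\begin{proof}
The matrix $S = \sum_{i=1}^{n+1} X_iX_i^\top$ is almost surely invertible. The leverages
$H_i = X_i^\top S^{-1}X_i$ are exchangeable and sum to $\operatorname{tr}(S^{-1}S) = d$, so
$\EE[H_{n+1}] = d/(n+1)$.

For the upper bound, let $\hat g(X_{n+1},Z_{n+1})$ be the fitted value at $X_{n+1}$ from least
squares on all $n+1$ pairs. This rule does not use $\Sigma$. Given the covariates, it is unbiased
for $X_{n+1}^\top\beta$ with variance $\tau^2H_{n+1}$, so its risk is $\tau^2d/(n+1)$ for every $\beta$.

For the lower bound, draw $\beta \sim \nn(0,\tau^2\lambda^{-1}I_d)$ with $\lambda>0$. Given all
$n+1$ pairs, $\beta$ has covariance $\tau^2(S+\lambda I_d)^{-1}$. The worst-case risk of any
$\hat g$ is therefore at least the Bayes risk
$\tau^2\,\EE[X_{n+1}^\top(S+\lambda I_d)^{-1}X_{n+1}]$. By monotone convergence, this increases to
$\tau^2\,\EE[H_{n+1}]$ as $\lambda \downarrow 0$. We conclude by \eqref{eq:identity}.
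\end{proof}

\subsection{Proof of Theorem~\ref{theo:lipschitz} (Lipschitz class)}

\begin{proof}
By Theorem~\ref{theo:upper}, only the two outer inequalities need proof. Partition $[0,1]^d$ into
$k^d$ cubes of side $1/k$, where $k = \lceil (nL^2/\tau^2)^{1/(d+2)} \rceil$. Both $L^2/k^2$ and
$\tau^2k^d/n$ then equal $(1+o(1))\rho_n$. Let $Q$ be the cube containing $X_{n+1}$, and let $K$ be
the number of $i \leq n$ with $X_i \in Q$.

For the upper bound, estimate $m(X_{n+1})$ by the mean of the $K$ training responses in $Q$, or by
$Z_1$ if $K=0$. Given the covariates, squared bias plus variance is at most
$dL^2/k^2 + 2\tau^2/(K+1)$ if $K \geq 1$, and at most $dL^2+\tau^2$ if $K=0$. Assign to each of the
$n+1$ points the reciprocal of the number of points in its cube. These weights are exchangeable and
sum to the number of occupied cubes, so $\EE[1/(K+1)] \leq k^d/n$. Also,
$\PP[K=0] \leq (1-\eta k^{-d})^n$. Therefore
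\[
\MReg(\cC) \leq \frac{dL^2}{k^2} + \frac{2\tau^2k^d}{n} + (dL^2+\tau^2)\, e^{-\eta n/k^d}
= (d+2+o(1))\,\rho_n,
\]
because $n/k^d$ grows as a positive power of $n$.

For the lower bound, let $G$ be the union of the boundaries of the cubes, and set
$b(x) = L\operatorname{dist}(x,G) \leq L/(2k)$. Draw $m$ at random by taking $m = \pm b$ on each
cube, with independent fair signs. Such an $m$ is $L$-Lipschitz within each cube. If $x,x'$ lie in
different cubes, the segment joining them meets $G$, so
$|m(x)-m(x')| \leq b(x)+b(x') \leq L\|x-x'\|$. Hence $m \in \cC$.

Condition on $X_1,\dotsc,X_{n+1}$ and on the signs of all cubes other than $Q$. Two equally likely
possibilities remain. Their targets are $m(X_{n+1}) = \pm b(X_{n+1})$, and their mean vectors for
$(Z_1,\dotsc,Z_{n+1})$ differ in at most $K+1$ coordinates, by at most $L/k$ in each. By
\eqref{eq:twopoint}, the conditional risk of any $\hat g$ is at least
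\[
b(X_{n+1})^2 \exp\Big\{-\frac{(K+1)L^2}{4k^2\tau^2}\Big\}.
\]
We have $\EE[K \mid X_{n+1}] \leq n/(\eta k^d)$. Moreover, $b \geq L/(4k)$ on the concentric cubes
of side $1/(2k)$, which together have probability at least $\eta 2^{-d}$. Jensen's inequality given
$X_{n+1}$, combined with \eqref{eq:identity}, now yields
\[
\frac{\MEB(\cC)}{B^2}
\geq \frac{\eta}{2^{d}} \cdot \frac{L^2}{16k^2}\,
\exp\Big\{-\frac{nL^2}{4\eta\,\tau^2k^{d+2}} - \frac{L^2}{4k^2\tau^2}\Big\}
= \Big(\frac{\eta\, e^{-1/(4\eta)}}{2^{d+4}} + o(1)\Big)\rho_n . \qedhere
\]
\end{proof}

\end{document}
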